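# Variation Independent Parametrizations for Every Causal Graph with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider causal directed acyclic graphs in which some variables are hidden and have unrestricted state spaces. The observed distribution obeys equality and inequality constraints, and in general the inequalities are non-convex and unknown. We show that for every graph with discrete observed variables, the observed margins of strictly positive distributions form a set diffeomorphic to a Euclidean space. Thus every such model has a smooth, identified, variation independent parametrization. Our formula for the parameters makes no use of the inequalities. We then give graphical conditions, both necessary and sufficient, under which an identified causal effect may be included among the parameters. The construction extends, as a homeomorphism, to continuous variables. When no variable has two hidden parents, it yields a transparent parametrization of the whole potential outcomes model.

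**Keywords and Phrases:** Frugal Parametrization; g-Null Paradox; Hidden Variables; Inequality Constraints; Nested Markov Model; Variation Independence.

## 1. INTRODUCTION

A causal model with unmeasured confounding usually restricts the distribution of the observed data. An analyst who lets that distribution depend on continuous covariates must ensure that the restrictions hold at every covariate value. This is automatic if the model has *variation independent* parameters, since each may then be given its own regression.

Richardson, Evans and Robins (2011) constructed such parameters for eight models of a trial with non-compliance and three binary variables. For two of these models they also made the intent-to-treat risks part of the parameter vector. Later work has treated further models one at a time. Richardson, Robins and Wang (2017) consider the relative risk and risk difference, Wang *et al.* (2021) complier effects, and Wang *et al.* (2023) structural nested models. Evans and Didelez (2024) build "frugal" parametrizations around effects of g-formula type.

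General graphs present a difficulty that these models do not. Their equality constraints are understood. They define the nested Markov model, which has a smooth but variation dependent parametrization (Evans and Richardson, 2019) and the same dimension as the hidden variable model (Evans, 2018). The inequality constraints can be listed when confounders do not overlap (Sachs *et al.*, 2026). Otherwise they may be non-linear, and are generally unknown. Evans (2018) points to this as the obstacle to parametrizing the hidden variable model itself.

In this paper we show that a variation independent parametrization always exists. Theorem 1 maps the positive hidden variable model, with all its constraints, diffeomorphically onto a product of open simplices and Euclidean spaces. For each variable, any identified effect of a set of its parents may be taken as one of the factors. Theorem 2 determines which effects can be used in this way. For example, the effect in the "napkin" graph can be, whereas the front-door effect cannot be part of any smooth parametrization. Theorem 3 allows arbitrary state spaces, an extension about which Mealli and Li raised doubts in their discussion of Richardson, Evans and Robins (2011).

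Several ingredients are due to others. The kernels of Section 2 come from Tian and Pearl (2002), and our initial coordinates are a centred version of those of Evans and Richardson (2019). Linearity in one variable at a time underlies the fitting algorithm of Drton and Richardson (2008). For the conditional independence models of mixed graphs, Evans (2011) obtained variation independent parameters by Fourier–Motzkin elimination. Marginal log-linear parameters have this property only in special cases (Bergsma and Rudas, 2002; Evans and Richardson, 2013). Branciard *et al.* (2012) and Lauand *et al.* (2022) found star-shaped slices in two particular hidden variable models. Evans (2018) computed dimensions by perturbing the structural equations, and our Lemma 2 is an exact calculation of this kind at every positive distribution. That open star-shaped sets are Euclidean is folklore.

We proceed as follows. Section 2 defines the models and Section 3 gives an example. Section 4 presents the parametrization. Section 5 concerns regression models for causal effects, and Section 6 continuous variables. Proofs are in the appendix.

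## 2. BASIC CONCEPTS

### 2.1. *Notation*

The observed variables $X_v$ are indexed by $V=\{1,\dots,n\}$, with parents preceding children, and $[v]=\{1,\dots,v\}$. As is customary (Evans, 2016), the hidden variables $U$ have no parents and are mutually independent. We write $\mathrm{pa}(v)$ for the observed parents of $v$, and
$$\mathrm{pa}(S)=\bigcup_{v\in S}\mathrm{pa}(v),\qquad H(S)=S\setminus \mathrm{pa}(S).$$
Thus $H(S)$ consists of the members of $S$ with no child in $S$.

Two observed vertices are *siblings* if they share a hidden parent. The words *connected* and *component* always refer to the sibling graph induced on a set. The components of $V$ are the *districts*.

Let $\mathcal R$ be the smallest family of sets that contains $V$ and is closed under two operations: deleting a member of $H(S)$ from $S$, and passing to a component of $S$. The non-empty connected members of $\mathcal R$ are called *intrinsic*.

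Let $\langle v\rangle$ be the largest connected set $S$ with $H(S)=\{v\}$. It exists because a union of such sets is another. We define
$$\mathrm{tail}(v)=\mathrm{pa}(\langle v\rangle)\supseteq \mathrm{pa}(v).$$
Neither operation can remove a member of $\langle v\rangle$ while retaining $v$. Hence every $S\in\mathcal R$ containing $v$ contains $\langle v\rangle$. A minimal such $S$ is connected with $H(S)=\{v\}$, so $\langle v\rangle$ is itself intrinsic.

Until Section 6, $X_v$ takes values in $\{0,\dots,r_v-1\}$, with $r_v\ge2$. Distributions are written as densities with respect to the uniform distribution. We use $E_v$ and $E_S$ for uniform averaging over $x_v$ and $x_S$, and $\mathbb E$ for expectation over the hidden variables. A function is called *positive* if it is bounded below by a positive constant.

### 2.2. *Two Models*

A *specification* $\kappa$ consists of distributions for the hidden variables, together with conditional densities $\kappa_v(x_v\mid x_{\mathrm{pa}(v)},U)$ that involve only the hidden parents of $v$. For $S\subseteq V$, the density of $X_S$ under intervention on all other observed variables is
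$$Q_S(x)=\mathbb E\prod_{v\in S}\kappa_v(x_v\mid x_{\mathrm{pa}(v)},U). \tag{1}$$
The *hidden variable model* $\mathcal M$ is the set of observed densities $p=Q_V$ arising from specifications in which every $\kappa_v$ is positive.

Applying Carathéodory's theorem to each hidden variable in turn shows that $K=\prod_v r_v$ hidden states suffice; see Rosset *et al.* (2018). Thus $\mathcal M$ consists of the margins of strictly positive discrete distributions, and its closure is the set of all observed distributions allowed by the graph.

The functions (1) satisfy
$$\begin{aligned}
&Q_\emptyset=1,\ \text{ and } Q_S \text{ depends only on } x_{S\cup \mathrm{pa}(S)};\\
&Q_S=\textstyle\prod_C Q_C,\ \text{ over the components } C \text{ of } S;\\
&E_hQ_S=Q_{S\setminus h}\ \text{ for } h\in H(S).
\end{aligned}\tag{2}$$
We call any family $(Q_S)_{S\in\mathcal R}$ of bounded real functions obeying (2) a *system*. The *nested Markov model* $\mathcal N$ is the set of positive densities $Q_V$ that belong to a system. Clearly $\mathcal M\subseteq\mathcal N$. We use the second line of (2) to define $Q_S$ whenever the components of $S$ are intrinsic.

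### 2.3. *Identified Effects*

Let $v$ be an outcome and $A\subseteq V\setminus v$ a set of treatments. Let $\mathrm{An}$ consist of $v$ and its observed ancestors in the graph with $A$ removed. The distribution of $X_v$ under intervention on $X_A$ is identified if and only if every component of $\mathrm{An}$ is intrinsic (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Richardson *et al.*, 2023). We use only this graphical condition.

When it holds, and $B\subseteq \mathrm{An}\setminus v$ is a set of effect modifiers, we define the *effect*
$$k(x_v\mid x_A,x_B)\equiv p(x_v\mid \mathrm{do}(x_A),x_B)=\frac{E_IQ_{\mathrm{An}}}{E_IQ_{\mathrm{An}\setminus v}},\qquad I=\mathrm{An}\setminus(B\cup v). \tag{3}$$

## 3. A SMALL MOTIVATING EXAMPLE

Suppose that a binary exposure $X$ affects two binary responses $Y$ and $W$. One hidden variable confounds $X$ and $Y$, and an independent one confounds $X$ and $W$. There are no equality constraints. However, the potential outcomes $Y_{x=0}$ and $W_{x=0}$ are independent, so the Cauchy–Schwarz inequality gives
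$$\sqrt{P(X=0,Y=0,W=0)}+\sqrt{P(X=0,Y=1,W=1)}\le 1. \tag{4}$$
The point masses at these two cells lie in the closure of $\mathcal M$, but their average violates (4). Hence $\mathcal M$ is not convex.

Now suppose that, with probability $1-t$, we replace $W$ by an independent coin toss. The result is still in the model, and the distribution of $(X,Y)$ is unchanged. As $t$ decreases, the four numbers $P(W=1\mid x,y)$ move along a straight line to a common value. Each slice of $\mathcal M$ with a given $(X,Y)$ margin is therefore star-shaped. If it is also open, we may stretch each ray to infinite length and so obtain four unrestricted parameters.

We could not have begun with $X$, because the result of adding noise to $X$ depends on unidentified causal effects. We may, however, discard $W$ and treat $Y$ next, and then $X$. The general construction follows this order.

## 4. THE GENERAL PARAMETRIZATION

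For each $v$, choose disjoint sets $A_v$ and $B_v$ such that the effect of $A_v$ on $v$ is identified. Let $k_v$ be the effect (3), and let $\mathcal K_v$ be the set of *all* positive conditional densities for $x_v$ given $x_{A_v\cup B_v}$. Both sets may always be taken empty, in which case $k_v$ is the marginal density of $X_v$.

**Theorem 1** *Suppose $A_v\cup B_v\subseteq \mathrm{pa}(v)$ for every $v$. Then $\mathcal M$ is a smooth submanifold of the probability simplex, and there are parameters $\eta_v$ such that*
$$p\mapsto (k_v,\eta_v)_{v\in V}$$
*is a $C^\infty$ diffeomorphism from $\mathcal M$ onto $\prod_v(\mathcal K_v\times\mathbb R^{e_v})$, for some $e_v\ge0$. The pair $(k_v,\eta_v)$ depends only on the distribution of $X_{[v]}$, and $\eta_v=0$ if and only if $p(x_v\mid x_{[v-1]})=k_v$.*

*The same holds for $\mathcal N$, with an analytic diffeomorphism, under the weaker condition $A_v\cup B_v\subseteq\mathrm{tail}(v)$.*

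Each $\mathcal K_v$ is a product of open simplices. Consequently, for every graph, both $\mathcal M$ and $\mathcal N$ are diffeomorphic to $\mathbb R^d$, where
$$d=\sum_{C\text{ intrinsic}}\ \prod_{u\in\mathrm{pa}(C)}r_u\prod_{h\in H(C)}(r_h-1).$$

### 4.1. *Variation Dependent Coordinates*

For intrinsic $C$, let $\mathbb L_C$ be the vector space of bounded functions of $x_{C\cup\mathrm{pa}(C)}$ that are annihilated by $E_h$ for every $h\in H(C)$. A system has coordinates
$$\psi_C=\prod_{h\in H(C)}(1-E_h)\,Q_C\ \in\mathbb L_C, \tag{5}$$
from which it is recovered by the recursion
$$Q_C=\psi_C+\sum_{\emptyset\ne J\subseteq H(C)}(-1)^{|J|+1}Q_{C\setminus J}. \tag{6}$$

We group the coordinates into blocks $\psi_v=(\psi_C:\max C=v)\in\mathbb L_v$. Given the earlier blocks $\psi_{<v}$, Lemma 3 splits $\psi_v$ into the effect $k_v$ and a remainder $w$ lying in a fixed vector space $\mathbb W_v$. In these terms the density of $X_{[v]}$ is
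$$Q_{[v]}=k_vQ_{[v-1]}+\Lambda w, \tag{7}$$
where the linear map $\Lambda$ depends only on $\psi_{<v}$. It remains to remove the constraints on $w$.

### 4.2. *Parametrization of the Nested Model*

For $\mathcal N$ we take
$$\eta_v=\Lambda^{T}\log\{p(x_v\mid x_{[v-1]})/k_v\}. \tag{8}$$
This is a vector of weighted contrasts of log probabilities. The inverse map requires one strictly convex minimization for each variable.

### 4.3. *Parametrization of the Hidden Variable Model*

Lemma 2 attaches to each positive specification $\kappa$ an explicit triangular polynomial bijection $\Gamma_\kappa$ of $\mathbb R^d$. It sends the origin to the coordinates $\psi$ of $\kappa$, and the cube $[-1,1]^d$ into the model. Each of its arguments $b_i$ belongs to an intrinsic set $C_i$.

Let $\beta$ be a smooth non-negative function that is non-zero exactly on $(-1,1)$, and let $\varepsilon(\kappa)$ be the least value of any $\kappa_u$. Define
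$$\varphi_v(\psi_{\le v})=\int e^{-1/\varepsilon(\kappa)}\prod_{i:\,C_i\subseteq[v]}\beta\{(\Gamma_\kappa^{-1}\psi)_i\}\,d\kappa, \tag{9}$$
where $d\kappa$ is Lebesgue measure on the positive specifications with $K$ states for each hidden variable. Regarding $\varphi_v$ as a function of $(\psi_{<v},k_v,w)$, we take
$$\eta_v=w\int_0^1\frac{dt}{\varphi_v(\psi_{<v},k_v,tw)}. \tag{10}$$
No inequality constraint appears in (9) or (10), yet all are enforced. The integral (9) has high dimension, and we do not claim that it can be evaluated efficiently.

### 4.4. *The Unidentified Parameters*

The *response type* of $X_v$ is the list of its potential outcomes, one for each value of $x_{\mathrm{pa}(v)}$. Suppose that no observed variable has two hidden parents. The potential outcomes model then consists of an arbitrary joint distribution $\pi_D$ for the response types in each district $D$.

The map from $\pi_D$ to its total mass and $(\psi_C)_{C\subseteq D}$ is linear. Let $\aleph_D$ be the orthogonal projection of $\log\pi_D$ onto the kernel of this map.

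**Corollary 1** *For such a graph, with effects chosen as in Theorem 1 for $\mathcal M$, the map $(\pi_D)_D\mapsto(k,\eta,\aleph)$ is a diffeomorphism from the positive distributions of response types onto $\prod_v\mathcal K_v\times\mathbb R^{e}\times\mathbb R^{f}$, for some $e,f\ge0$.*

Here $(k,\eta)$ is identified, while $\aleph$ is absent from the likelihood and unrestricted by the data. The parametrization is thus transparent in the sense of Richardson, Evans and Robins (2011). The step from Theorem 1 is the mixed parametrization of Barndorff-Nielsen (1978). When confounders overlap, we parametrize only the identified part.

## 5. INCORPORATING COVARIATES AND CAUSAL EFFECTS

Suppose the graph holds within levels of baseline covariates $c$. By Theorem 1, any regression models $k_v(\,\cdot\,;c,\tau)$ and $\eta_v(c;\alpha)$ define a distribution that obeys every constraint at every $c$. A causal null hypothesis about $k_v$ restricts $\tau$ alone, and is compatible with all values of $\alpha$. The g-null paradox of Robins and Wasserman (1997), in which the nuisance models exclude the null, therefore cannot occur. This statement concerns compatibility, and not consistency under mis-specification.

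It is natural to ask which effects can be modelled in this way. We call an effect $k$ *free* in a model if there is a diffeomorphism from the model onto some $\mathcal K\times\mathbb R^e$ whose first component is $k$. As before, $\mathcal K$ contains all positive conditional densities.

**Theorem 2** *Let $k=p(x_v\mid\mathrm{do}(x_A))$ be identified. Suppose that each member of $A$ has a directed path to $v$ that meets no other member of $A$.*

(i) *If $A\not\subseteq\mathrm{tail}(v)$, then in neither model does the derivative of $k$ have constant rank on a neighbourhood of the uniform distribution.*

(ii) *$k$ is free in $\mathcal N$ if and only if $A\subseteq\mathrm{tail}(v)$.*

(iii) *$k$ is free in $\mathcal M$ for every choice of finite state spaces if and only if $A\subseteq\mathrm{pa}(v)$.*

(iv) *If no observed variable has two hidden parents, $|A|=1$ and $X_v$ is binary, then $k$ is free in $\mathcal M$ if and only if $A\subseteq\mathrm{tail}(v)$.*

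The path condition merely discards treatments on which $k$ cannot depend. In case (i), no subvector of any smooth parametrization gives coordinates for $k$, even if variation dependence is allowed. Part (iv) covers the intent-to-treat risks in the binary instrumental variable model. Table 1 gives examples.

**Table 1:** *Whether the effect on $Y$ is free. Each $\leftrightarrow$ denotes a separate hidden variable.*

| Graph | Treatments | $\mathrm{tail}(Y)$ | In $\mathcal N$ | In $\mathcal M$ |
|---|---|---|---|---|
| Sequential: $Z\to L\to X\to Y$, $Z\to Y$, $L\leftrightarrow Y$ | $Z,X$ | $Z,X$ | Yes | Yes |
| Napkin: $W\to Z\to X\to Y$, $X\leftrightarrow W\leftrightarrow Y$ | $X$ | $X$ | Yes | Yes |
| Non-compliance: $Z\to X\to Y$, $X\leftrightarrow Y$ | $Z$ | $Z,X$ | Yes | For binary $Y$; not always |
| Front door: $X\to M\to Y$, $X\leftrightarrow Y$ | $X$ | $M$ | No | No |

## 6. CONTINUOUS VARIABLES

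Now let each $X_v$ take values in an arbitrary probability space containing a set of measure strictly between 0 and 1, and let $E_v$ denote integration. All functions, including the $\kappa_v$, are required to be bounded and measurable. The definitions of $\mathcal M$, $\mathcal N$ and $\mathcal K_v$ are otherwise unchanged, so densities are bounded away from zero and infinity. We give $\mathcal N$ and $\mathcal K_v$ the supremum norm.

For $\mathcal N$ we replace (8) by a map that has a closed form in both directions:
$$\eta_v=\frac{w}{1-\gamma(w)},\qquad w=\frac{\eta_v}{1+\gamma(\eta_v)},\qquad \gamma(w)=\sup_x\frac{-\Lambda w}{k_vQ_{[v-1]}}. \tag{11}$$

For $\mathcal M$ we must also restrict the coordinates to functions that the hidden variables can generate. For connected $C$, let $\mathbb A_C$ consist of the functions
$$f=\mathbb E\prod_{v\in C}g_v,\qquad\text{with}\qquad \|f\|=\inf\prod_{v\in C}\sup|g_v|. \tag{12}$$
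Here $g_v$ is a bounded function of $x_v$, $x_{\mathrm{pa}(v)}$ and the hidden parents of $v$, and the infimum is over all representations. We show below that $\mathbb L^*_C=\mathbb L_C\cap\mathbb A_C$ is a vector space. We give $\mathcal M$ the metric $\sum_C\|\psi_C-\psi'_C\|^{1/|C|}$.

**Theorem 3** *For arbitrary state spaces, the parametrizations of Theorem 1 exist as homeomorphisms, with each $\mathbb R^{e_v}$ replaced by a fixed vector space of functions. For $\mathcal N$ this space is $\mathbb W_v$. For $\mathcal M$ it is $\mathbb W_v\cap\bigoplus_C\mathbb L_C^*$.*

## APPENDIX

A *system on $[v]$* is defined as in Section 2.2, using only those $S\in\mathcal R$ contained in $[v]$. For $\mathcal M$, let $\Psi_v$ be the set of $\psi_{\le v}$ arising from positive specifications. For $\mathcal N$, let it be the set of $\psi_{\le v}$ for which $Q_{[v]}$ is positive. In both cases $\Psi_0$ is a point.

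### A.1. *Four Lemmas*

**Lemma 1** (i) *The map (5) is a bijection from the systems on $[v]$ onto $\bigoplus_{u\le v}\mathbb L_u$, with inverse (6). For fixed $\psi_{<v}$, each $Q_S$ is affine in $\psi_v$.*

(ii) *If $Q_{[v]}$ is positive, then every member of the system on $[v]$ is positive, and is obtained from $Q_{[v]}$ by averaging, multiplication and division.*

*Proof:* (i) Expanding (5) by means of (2) gives (6), so $\psi$ determines the system.

Conversely, given $\psi$, define $Q_S$ by induction on $|S|$, using (6) if $S$ is connected and the product over components otherwise. The first two lines of (2) are immediate. For connected $C$ and $h\in H(C)$, induction gives $E_hQ_{C\setminus J}=Q_{C\setminus(J\cup h)}$ for $J\ne\emptyset$. When $E_h$ is applied to (6), the terms $J$ and $J\cup h$ cancel for each non-empty $J\not\ni h$, leaving $Q_{C\setminus h}$. For disconnected $S$ and $h\in H(S)$, only the factor containing $h$ depends on $x_h$, so the third line again holds.

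The operator in (5) fixes $\psi_C$ and annihilates the other terms of (6), so the system has coordinates $\psi$. Affinity follows by induction, since $v$ lies in at most one component of any set.

(ii) We show that both operations defining $\mathcal R$ preserve the stated property. This is clear for deletion. If $C$ is a component of $S$ and $Q_S$ is positive, then every $Q_{S\cap[j]}$ is positive, by averaging. Factorizing and telescoping gives
$$Q_C=\prod_{j\in C}Q_{S\cap[j]}\big/Q_{S\cap[j-1]}.$$

It remains to check that, for $S\in\mathcal R$, each component of $S\cap[v]$ can be derived from $[v]$ by the two operations. This holds for $S=V$. Passing to a component of $S$ creates no new components of $S\cap[v]$. Deleting $h\in H(S)$ either changes nothing, or replaces one component $C'$, for which $h\in H(C')$, by the components of $C'\setminus h$. The claim follows by induction. □

For finite state spaces, $\psi\mapsto p$ is therefore polynomial, with a rational inverse on $\mathcal N$. It embeds the open set $\Psi_n$ for $\mathcal N$ as a submanifold of the simplex.

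**Lemma 2** *Let the state spaces be finite and let $\kappa$ be a positive specification. There is a polynomial bijection $\Gamma_\kappa$ of $\mathbb R^d$, with polynomial inverse, that maps $0$ to the coordinates of $\kappa$ and maps $[-1,1]^d$ to coordinates of positive specifications. It restricts to such a bijection on the first $v$ blocks. In particular, each $\Psi_v$ for $\mathcal M$ is open.*

*Proof:* Let $i=(C_i,a)$ range over the pairs in which $C_i$ is intrinsic and $a$ is a value of $x_{C_i\cup\mathrm{pa}(C_i)}$ with $a_h\neq0$ for all $h\in H(C_i)$. There are $d$ such pairs. For $v\in C_i$ put
$$g_{i,v}=1\{x_{\mathrm{pa}(v)}=a_{\mathrm{pa}(v)}\}\,\big(1\{x_v=a_v\}-1\{x_v=a'_v\}\big),$$
where $a'_v=0$ if $a_v\ne0$, and $a_v'=1$ otherwise. Then $E_vg_{i,v}=0$. Since $C_i\setminus H(C_i)\subseteq\mathrm{pa}(C_i)$,
$$G_i\equiv\prod_{v\in C_i}g_{i,v}=1\{x_{\mathrm{pa}(C_i)}=a_{\mathrm{pa}(C_i)}\}\prod_{h\in H(C_i)}\big(1\{x_h=a_h\}-1\{x_h=0\}\big).$$
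The $G_i$ with $C_i=C$ form a basis of $\mathbb L_C$. We use these bases to regard $\psi$ as a point of $\mathbb R^d$.

For each $i$, choose a spanning tree of $C_i$ in the sibling graph. Give each tree edge a uniform random sign, independent of everything else, and append that sign to a common hidden parent of its two ends. Let $\sigma_{i,v}$ be the product of the signs on the edges at $v$, an empty product being 1. For $S\subseteq C_i$, the mean of $\prod_{v\in S}\sigma_{i,v}$ is 1 if $S=\emptyset$ or $S=C_i$. Otherwise it is 0, because some edge has exactly one end in $S$.

Let $\delta=\varepsilon(\kappa)/(2d)$. For $b\in\mathbb R^d$, set
$$\kappa_v^b=\kappa_v+\delta\sum_{i:\,v\in C_i}b_{i,v}\,\sigma_{i,v}\,g_{i,v}, \tag{13}$$
where $b_{i,v}=b_i$ if $v=\max C_i$, and $b_{i,v}=1$ otherwise. For $b\in[-1,1]^d$ this is a positive specification for the same graph. Substituting into (1) and averaging over the signs gives
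$$Q^b_S=\sum_J\ Q_{S\setminus\bigcup_{i\in J}C_i}\ \prod_{i\in J}\delta^{|C_i|}b_iG_i. \tag{14}$$
Here $J$ ranges over the sets of indices, including the empty set, whose $C_i$ are pairwise disjoint subsets of $S$. The factors $Q$ on the right are computed from $\kappa$ by (1).

Let $\Gamma_\kappa(b)$ be the coordinates of (14). Taking $S=C_i$ and applying (5), we find
$$\Gamma_\kappa(b)_i=\psi_i+\delta^{|C_i|}b_i+P_i(b),$$
where $P_i$ is a polynomial without constant term in those $b_j$ with $C_j\subsetneq C_i$. This triangular system has all the stated properties. □

**Lemma 3** *Let $T=A_v\cup B_v\subseteq\mathrm{tail}(v)$. There is a fixed subspace $\mathbb W_v\subseteq\mathbb L_v$ such that, for each $\psi_{<v}\in\Psi_{v-1}$, the block $\psi_v$ has affine coordinates $(k_v,w)$, with $w\in\mathbb W_v$, satisfying (7) and $E_v\Lambda w=0$.*

*In these coordinates, $\Psi_v$ for $\mathcal N$ is a subset of $\Psi_{v-1}\times\mathcal K_v\times\mathbb W_v$ that contains every point with $w=0$ and is closed under $w\mapsto tw$ for $0\le t\le1$. If $T\subseteq\mathrm{pa}(v)$, the same is true for $\mathcal M$.*

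*Proof:* The component of $\mathrm{An}$ containing $v$ is intrinsic, so it contains $\langle v\rangle$. Hence $B_v\subseteq\mathrm{An}\setminus v$, and (3) is defined. Let $\mathbb K$ be the space of bounded functions $f(x_v,x_T)$ with $E_vf=0$.

For $f\in\mathbb K$, extend the given system on $[v-1]$ by
$$Q_S=(1+f)\,Q_{S\setminus v}\qquad\text{for } S\in\mathcal R,\ v\in S\subseteq[v]. \tag{15}$$
Each such $S$ contains $\langle v\rangle$, so $T\subseteq\mathrm{pa}(S)$. This gives the first line of (2). It also gives the third, since $f$ is free of $x_h$ for $h\in H(S)\setminus v$. The second line is immediate. Thus (15) is a system on $[v]$. Let $s(f)$ be its last block. The map $s$ is affine and $s(0)=0$, so it is linear.

Let $e(\psi_v)=k_v-1\in\mathbb K$, with $k_v$ given by (3). By Lemma 1, $e$ is affine. From (3) and (15) we have $e(s(f))=f$, so $e$ is linear too.

Next define
$$\ell(\psi_v)=E_{\mathrm{tail}(v)\setminus T}\,\psi_{\langle v\rangle}\in\mathbb K,\qquad \mathbb W_v=\ker\ell .$$
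Neither depends on $\psi_{<v}$. The map $\ell\circ s$ is multiplication by the positive function $E_{\mathrm{tail}(v)\setminus T}\,Q_{\langle v\rangle\setminus v}$ of $x_T$, so it is invertible. Hence $\mathbb L_v=s(\mathbb K)\oplus\mathbb W_v$. The map $1-s\circ e$ projects onto $\ker e$ along $s(\mathbb K)$, and so takes $\mathbb W_v$ isomorphically onto $\ker e$. Every block is therefore uniquely of the form
$$\psi_v=s(k_v-1)+w-s(e(w)),\qquad w\in\mathbb W_v. \tag{16}$$
Affinity and (15) now give (7). Applying $E_v$ to (7) gives $E_v\Lambda w=0$.

On $\Psi_v$ the effect is positive, by Lemma 1(ii). The remaining claims for $\mathcal N$ follow from (7).

For $\mathcal M$, the condition $T\subseteq\mathrm{pa}(v)$ makes every $k\in\mathcal K_v$ a valid choice of $\kappa_v$. This choice yields (15), with effect $k$ and $w=0$. Finally, take any positive specification with coordinates $(\psi_{<v},k_v,w)$, and replace $\kappa_v$ by $t\kappa_v+(1-t)k_v$. This leaves $\psi_{<v}$ unchanged and replaces $\psi_v$ by $t\psi_v+(1-t)s(k_v-1)$. By (16), the new coordinates are $(\psi_{<v},k_v,tw)$. □

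For finite state spaces, this change of coordinates and its inverse are analytic, jointly with $\psi_{<v}$.

**Lemma 4** *Let $Z$ be a metric space and $W$ a metrizable topological vector space. Let $\Omega\subseteq Z\times W$ contain $Z\times\{0\}$ and be closed under $w\mapsto tw$ for $0\le t\le1$. Let $\varphi\ge0$ be bounded, continuous and non-zero exactly on $\Omega$. Suppose that $\varphi(z,tw)=O(R-t)$ as $t\uparrow R$ whenever $R>0$ and $(z,Rw)\notin\Omega$. Then*
$$(z,w)\mapsto\Big(z,\ w\int_0^1\frac{dt}{\varphi(z,tw)}\Big)$$
*is a homeomorphism from $\Omega$ onto $Z\times W$. If $Z$ is a manifold, $W$ has finite dimension and $\varphi$ is smooth, the order condition is automatic and the map is a diffeomorphism.*

*Proof:* Fix $(z,\eta)$. Since $\Omega$ is open, the set of $t\ge0$ with $(z,t\eta)\in\Omega$ is an interval $[0,R)$. On it,
$$F(r)=\int_0^r\frac{dt}{\varphi(z,t\eta)}$$
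is strictly increasing. It tends to infinity, by the order condition if $R<\infty$ and by boundedness of $\varphi$ otherwise.

Any preimage of $\eta$ is a positive multiple $r\eta$, and this point is sent to $F(r)\eta$. There is therefore exactly one preimage, given by $F(r)=1$. The function $F$ is jointly continuous in $(r,z,\eta)$ and strictly increasing in $r$, so the root is continuous in $(z,\eta)$. In the smooth case the root is smooth, because $\partial F/\partial r>0$. The forward map is evidently continuous, or smooth. □

### A.2. *Proving the Claims of Section 4*

*Proof of Theorem 1:* By Lemmas 1 and 2, $\mathcal M$ is open in the manifold $\mathcal N$. By induction on $v$, it suffices to show that replacing $w$ by $\eta_v$ gives a diffeomorphism from $\Psi_v$ onto $\Psi_{v-1}\times\mathcal K_v\times\mathbb W_v$.

Consider $\mathcal M$ first. The coefficients of $\Gamma_\kappa^{-1}$ are bounded by a constant times a power of $1/\varepsilon(\kappa)$. The exponential factor in (9) therefore justifies repeated differentiation under the integral, and $\varphi_v$ is smooth and bounded.

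If $\varphi_v(\psi_{\le v})>0$, then $\psi_{\le v}$ is the image of a point of the cube under some $\Gamma_\kappa$, and so lies in $\Psi_v$. Conversely, each point of $\Psi_v$ arises from a positive specification with $K$ states for each hidden variable. The integrand is non-zero at that specification and, by continuity, nearby. Thus $\varphi_v$ is non-zero exactly on $\Psi_v$. Lemmas 3 and 4, with $Z=\Psi_{v-1}\times\mathcal K_v$, show that (10) is the required diffeomorphism.

For $\mathcal N$, write $q=k_vQ_{[v-1]}$. By Lemma 1(ii), $q+\Lambda w$ determines $w$ for small $w$, so $\Lambda$ is injective. Since $E_v\Lambda w=0$, the set $\{w:q+\Lambda w\ge0\}$ is a compact polytope with 0 in its interior. On it, consider the strictly convex function
$$w\mapsto E_V\Big[(q+\Lambda w)\log\frac{q+\Lambda w}{q}\Big]-\langle\eta,w\rangle .$$
At a boundary point its slope towards the origin is $-\infty$, so the minimum is interior. The first-order condition is (8), where the transpose is taken with respect to $E_V$ and a fixed inner product on $\mathbb W_v$. Hence (8) is a bijection. The Hessian is positive definite, so the inverse is analytic in all arguments.

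In both models $\eta_v=0$ exactly when $w=0$, and by (7) this is equivalent to $p(x_v\mid x_{[v-1]})=k_v$. The parameters $(k_v,\eta_v)$ are functions of $\psi_{\le v}$, and hence of $Q_{[v]}$. □

Now suppose that no observed variable has two hidden parents. Different districts may be specified separately, so for $\mathcal M$ we have
$$\Psi_n=\prod_D\mathcal P_D, \tag{17}$$
where $\mathcal P_D$ is the range of $\psi^D=(\psi_C)_{C\subseteq D}$. Each $\mathcal P_D$ is open by Lemma 2. It is convex, because the hidden variable of $D$ can select at random between two specifications. For a singleton district we simply mix the two densities.

*Proof of Corollary 1:* Every specification induces a distribution of response types with the same $Q_C$. Conversely, the $Q_C$ of any distribution of types are limits of those of positive specifications. The image of the open simplex under $\pi_D\mapsto\psi^D$ is thus a relatively open convex set with the same closure as $\mathcal P_D$, and so equals $\mathcal P_D$.

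Given $\psi^D$ and $\aleph_D$, minimize $\sum\pi_D\log\pi_D-\langle\aleph_D,\pi_D\rangle$ over the distributions with that $\psi^D$. As above, there is a unique minimizer, it is positive, and it depends smoothly on $(\psi^D,\aleph_D)$. The first-order condition is the definition of $\aleph_D$. Hence $\pi_D\mapsto(\psi^D,\aleph_D)$ is a diffeomorphism onto a product, and we conclude by (17) and Theorem 1. □

### A.3. *Proving the Claims of Section 5*

*Proof of Theorem 2:* (i) The two models coincide near the uniform distribution, and $\Gamma_\kappa$ with $\kappa\equiv1$ is a chart there. By (14),
$$k=1+\sum_{i:\,C_i\subseteq\mathrm{An}}\delta^{|C_i|}b_i\,E_{\mathrm{An}\setminus v}\,G_i+O(|b|^2).$$
A term vanishes unless $H(C_i)=\{v\}$, in which case $C_i\subseteq\langle v\rangle$. The surviving terms therefore depend on $x_A$ only through $x_{A'}$, where $A'=A\cap\mathrm{tail}(v)$. Let $\mathcal K'$ be the set of positive conditional densities for $x_v$ given $x_{A'}$. The rank at the uniform distribution is at most $\dim\mathcal K'$.

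For $k'\in\mathcal K'$, apply (15) with $f=k'-1$ at $v$ and with $f=0$ at every other vertex. This gives a member of $\mathcal N$ whose effect is $k'$, and which tends to the uniform distribution as $k'\to1$.

Suppose the rank were locally constant. By the constant rank theorem, the image of a small neighbourhood would be a manifold of dimension at most $\dim\mathcal K'$. It would contain a neighbourhood of 1 in $\mathcal K'$, and hence coincide with $\mathcal K'$ near 1. Then $k$ would be free of $x_{A\setminus A'}$ on an open set. Being polynomial in $\psi$, it would be so everywhere.

However, take $a\in A\setminus A'$ and copy $1\{x_a=1\}$ along a directed path to $v$ that avoids the rest of $A$. The resulting effect depends on $x_a$, as does that of every nearby positive specification. This is a contradiction.

(ii) A free effect has constant rank, so necessity follows from (i). Sufficiency follows from Theorem 1.

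(iii) Sufficiency again follows from Theorem 1. Suppose $a\in A\setminus\mathrm{pa}(v)$. Give $X_a$ and $X_v$ each $r>2^{|\mathrm{pa}(v)|}$ states, and make all other observed variables binary. The response type of $X_v$ takes at most $2^{|\mathrm{pa}(v)|}$ distinct values in any individual. Hence, with the other treatments held fixed,
$$\sum_{j}P\{X_v=j\mid \mathrm{do}(x_a=j,\,x_{A\setminus a})\}\le 2^{|\mathrm{pa}(v)|}.$$
Members of $\mathcal K$ make this sum arbitrarily close to $r$, so $k$ is not free.

(iv) Necessity follows from (i). For sufficiency, let $A=\{a\}$ and let $D$ be the district of $v$. All subsets of $D$ are connected, so by (6), $k$ is affine in $\psi^D$ when the other factors of (17) are fixed.

Since $a\in\mathrm{tail}(v)$, there is a directed path from $a$ to $v$ whose later vertices lie in $\langle v\rangle\subseteq D$. Let the first of these take values in $\{0,1\}$, with any chosen distribution given $x_a$, and let the rest copy it. Approximating by positive specifications shows that the image of $\mathcal P_D$ is dense in $\mathcal K$. The image is convex, so it is all of $\mathcal K$.

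Thus the map from $\Psi_n$ to $Z=\mathcal K\times\prod_{D'\ne D}\mathcal P_{D'}$ is a surjective submersion with convex fibres. A partition of unity combines local sections into a smooth global section. The kernels of the affine maps form a vector bundle over the convex set $Z$, and this bundle is trivial. After centring at the section, $\Psi_n$ becomes an open set $\Omega$ as in Lemma 4.

Every closed subset of a manifold is the zero set of a bounded smooth non-negative function. Lemma 4 therefore gives a diffeomorphism onto $Z\times\mathbb R^{e'}$, for some $e'$, that preserves the $Z$ coordinate. By the same lemma, each $\mathcal P_{D'}$ is Euclidean. □

### A.4. *Proving the Claims of Section 6*

*Proof of Theorem 3:* The proofs of Lemmas 1 and 3 did not use finiteness. For $\mathcal N$, all the maps in them are continuous in the supremum norm. The function $\gamma$ is continuous and positively homogeneous in $w$, and it is non-negative because $E_v\Lambda w=0$. By (7), $Q_{[v]}$ is positive exactly when $\gamma(w)<1$. The two maps in (11) are therefore mutually inverse homeomorphisms, which proves the result for $\mathcal N$.

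For $\mathcal M$ we proceed in three steps.

*The spaces.* Take representations of $f,f'\in\mathbb A_C$, each rescaled so that its factors have equal suprema. With two independent sets of tree signs as in Lemma 2,
$$f+f'=\mathbb E\prod_{v\in C}(\sigma_vg_v+\sigma'_vg'_v). \tag{18}$$
Hence $\mathbb A_C$ is a vector space and $\|\cdot\|^{1/|C|}$ is subadditive. Also $\sup|f|\le\|f\|$.

If $f_j\in\mathbb A_{C_j}$ for disjoint $C_j\subseteq C$, then $\prod_jf_j\in\mathbb A_C$ and $\|\prod_j f_j\|\le\prod_j\|f_j\|$. To see this, use independent copies of the hidden variables, and the factor 1 at the remaining vertices. For $h\in H(C)$, the operator $1-E_h$ acts on $g_h$ alone, and at most doubles $\|\cdot\|$.

It follows that the coordinates of a specification lie in $\mathbb L^*=\bigoplus_C\mathbb L_C^*$, and that (6) is continuous from $\mathbb L^*$ to $\mathbb A_C$. The maps $s$, $e$ and $\ell$ of Lemma 3 are then continuous, jointly with $\psi_{<v}$. For $s$ we use the fact that $f\in\mathbb K$ is a valid factor $g_v$, since $T\subseteq\mathrm{pa}(v)$. Thus (16) is a homeomorphic change of coordinates.

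*Openness.* We claim that every $f\in\mathbb L^*_C$ has a representation with $E_vg_v=0$ for all $v\in C$, and with $\prod_v\sup|g_v|$ at most a fixed multiple of $\|f\|$. For $h\in H(C)$, replace $g_h$ by $(1-E_h)g_h$. This does not change $f$.

Any other $v\in C$ has a child $u\in C$. Split the state space of $X_v$ into sets $O$ and $O'$ of positive measure. To represent $f\,1_O(x_v)$, replace $g_u$ by $g_u1_O(x_v)$, and replace $g_v$ by
$$g_v1_O-1_{O'}\,E_v(g_v1_O)/E_v1_{O'}.$$
This centres $g_v$ and leaves every previously centred factor centred. Treat $f\,1_{O'}(x_v)$ likewise, and add the two by (18). Repeating for each such $v$ proves the claim.

Now let $\kappa$ be a positive specification, and let $b=(b_C)\in\mathbb L^*$ be small. Represent each $b_C$ with uniformly small centred factors $g_{C,v}$, using fresh hidden variables and signs. Then $\kappa_v+\sum_{C\ni v}\sigma_{C,v}\,g_{C,v}$ is a positive specification. Formula (14) holds for it, with $b_C$ in place of $\delta^{|C_i|}b_iG_i$.

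Its $C$th coordinate is therefore $\psi_C+b_C$, plus a sum of bounded multilinear functions of the $b_{C'}$ with $C'\subsetneq C$. This triangular map is a homeomorphism of $\mathbb L^*$, and restricts to one on the first $v$ blocks. Hence each $\Psi_v$ is open.

*Stretching.* Apply Lemma 4 to $\Omega=\Psi_v$ in the coordinates of Lemma 3, with
$$\varphi=\min\{1,\ \mathrm{dist}(\,\cdot\,,\Omega^c)\}^{n}.$$
The distance between $tw$ and $Rw$ is $O(|R-t|^{1/n})$, so the order condition holds. Induction on $v$ completes the proof. □
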